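\documentclass[12pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\begin{document}

\title{A Short Proof of the Recovery Bound for\\ Hamming Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamming compressed sensing (HCS), due to Zhou and Tao, estimates the quantization of a signal from 1-bit measurements. Its main theorem says that the probability of returning a wrong interval decays exponentially in the number of measurements. In this paper, we prove this bound by \textit{boundary comparison}: every outcome that produces the wrong interval is exponentially more likely for a signal on the boundary of that interval. The proof consists of one subtraction and one integral, and quotes no concentration inequality. The original statement is false as printed, because of a shifted index and a prefactor $1/2$. We give counterexamples to both, and prove the bound with the intended exponent and the smallest possible prefactor, for every quantizer and every number of measurements. This prefactor tends to $1/2$ as the number of measurements grows.
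\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{igital} hardware keeps only finitely many bits of what it measures and of what it reconstructs. It is therefore natural to ask how reliably the bits of a signal can be inferred from the bits of its measurements.

\subsection{Compressed sensing and quantization}

Compressed sensing (CS) \cite{Donoho}\cite{CandesTao} reconstructs a sparse vector from few linear measurements. In 1-bit CS \cite{OneBit}\cite{Robust}, only the signs of the measurements are kept. The scale of the vector is then lost, but its direction can still be estimated, typically by optimization or iterative thresholding. The output of these methods is real-valued.

\subsection{Hamming compressed sensing}

HCS \cite{HCS} outputs a quantization interval for each coordinate and needs no sparsity. It counts the sign disagreements between the measurements and one column of the sensing matrix. It then rounds the observed frequency to the nearest of $k$ reference values in Kullback-Leibler (KL) divergence. A conference version and a multi-bit extension appeared in \cite{HCS1}\cite{HCSk}, whose full texts were not available to us. The same counts are used for support detection in \cite{History}.

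The main result of \cite{HCS} is its Theorem 2, the quantized recovery bound, and the only proof known to us is the original one. It first shows that the divergence is unimodal along the reference values and splits the error event into two cases. Each case is then converted to a binomial sum with rounded limits. After a monotonicity argument for the quantizer boundaries, the sums are estimated by Hoeffding's inequality \cite{Hoeffding}.

That theorem cannot be proved literally, since it contains two errors. Its boundary index is off by one from Proposition 1 of \cite{HCS}, from which it is derived. Moreover, Hoeffding's inequality is applied with an extra factor $1/2$, which is not valid. We keep the exponent of that proposition and determine the correct prefactor.

\subsection{Boundary comparison}

We compare the signal with one whose coordinate lies on the nearest boundary of the wrong interval, and we do so outcome by outcome. This has three advantages:

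\begin{itemize}
\item[1] The decoder enters only through the fact that the winning reference value is at least as close as its neighbors. Unimodality is not needed.
\item[2] One integral treats errors in both directions. It replaces the binomial sums, the rounding and Hoeffding's inequality.
\item[3] The prefactor comes out as the probability of the same output for the boundary signal. It is optimal, so the bound implies the one with $1/2$ whenever the latter holds for all signals on the given side of the interval.
\end{itemize}

The ingredients are known. Comparing likelihoods is the classical change of measure of large deviation theory. The closest versions are Chen's likelihood ratio method \cite{Chen} and the encoding proof of Chernoff's bound in \cite[Sec.~3.4]{Mulzer}. Our use of $z(1-z)\leq 1/4$ comes from the textbook proof of Pinsker's inequality \cite[Lemma~11.6.1]{Cover}. Identity (\ref{E:diff}) appears in expanded form in \cite{HCS}, and is an instance of the linearity of Bregman bisectors in gradient coordinates \cite{Bregman}. Our contribution is to reduce the recovery bound to these steps, to correct it, and to identify its optimal prefactor.

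Section II describes the measurements. Section III defines the quantizer and the decoder and proves the bound. Section IV, which the proof does not use, gives the optimality statement and the counterexamples. Section V summarizes.

\section{1-bit Measurements}

Let $n\geq2$ and $m\geq1$. Fix $x\in\mathbb R^n$ with $\|x\|_2=1$, and let the rows of $\Phi\in\mathbb R^{m\times n}$ be independent and uniform on the unit sphere. The measurements are $y={\rm sign}(\Phi x)$.

Fix a coordinate $i$. Define $b\in\{0,1\}^m$ by setting $b_l=1$ exactly when $y_l\neq{\rm sign}(\Phi_{li})$, and put
\begin{equation}
p=\frac1\pi\arccos(x_i),\qquad \hat p=\frac1m\sum_{l=1}^m b_l.
\end{equation}
For $z\in[0,1]$, let $\PP_z$ be the law of $m$ independent Bernoulli$(z)$ bits:
\begin{equation}\label{E:law}
\PP_z(b)=z^{m\hat p}(1-z)^{m(1-\hat p)}.
\end{equation}
We recall the random hyperplane identity \cite[Lemma~3.2]{GW} with its proof.

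\begin{lemma}\label{L:law}
{\rm(\textbf{Sign disagreements})} The string $b$ has law $\PP_p$.
\end{lemma}
\begin{IEEEproof}
The bits are independent because the rows are. Project a row onto a plane containing $x$ and the coordinate vector $e_i$. The direction of the projection is uniform on the circle. Its inner products with $x$ and $e_i$ have opposite signs on two arcs, each of length $\arccos(x_i)$.
\end{IEEEproof}

\section{k-bit Reconstruction}

The quantizer and the decoder below are those of \cite{HCS}, where $a_j$ is written $P_j^-$ and $\hat p$ is written $\hat P(x_i)^-$. We express both through
\begin{equation}
\notag h(z)=z\log z+(1-z)\log(1-z),\qquad h'(z)=\log\frac{z}{1-z},
\end{equation}
with $0\log0=0$. The function $h'$ is strictly increasing on $(0,1)$.

\subsection{HCS quantizer}

Let $k\geq2$ and $-1\leq x_{inf}<x_{sup}\leq1$, and suppose that $x_i\in[x_{inf},x_{sup}]$. The reference values $a_0>\cdots>a_{k-1}$ run from $\frac1\pi\arccos(x_{inf})$ to $\frac1\pi\arccos(x_{sup})$ in equal steps $\Delta$. The thresholds are
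\begin{equation}
\notag t_j=\frac{1}{1+f(a_j)},\qquad f(a_j)=\exp\frac{h(a_j)-h(a_{j-1})}{\Delta},\qquad j=1,\dots,k-1.
\end{equation}
Equivalently,
\begin{equation}\label{E:mvt}
h(a_{j-1})-h(a_j)=\Delta\,h'(t_j).
\end{equation}
By the mean value theorem, $a_j<t_j<a_{j-1}$. Setting $t_0=a_0$ and $t_k=a_{k-1}$, we thus have $1\geq t_0>t_1>\cdots>t_k\geq0$.

The quantizer boundaries are $S_j=\cos(\pi t_j)$. The quantization of $x_i$ is an index $q_i\in\{1,\dots,k\}$ with $S_{q_i-1}\leq x_i\leq S_{q_i}$, that is,
\begin{equation}\label{E:cell}
t_{q_i}\leq p\leq t_{q_i-1}.
\end{equation}
On a boundary, either index may be chosen.

\subsection{Nearest neighbor search}

The KL divergence between two Bernoulli distributions is
\begin{equation}\label{E:KL}
D(a\|v)=a\log\frac av+(1-a)\log\frac{1-a}{1-v}=h(a)-a\,h'(v)-\log(1-v).
\end{equation}
The decoder returns
\begin{equation}
q_i^*=1+\arg\min_{0\leq j\leq k-1}D(a_j\|\hat p),
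\end{equation}
with ties broken by any fixed order. At $\hat p=0$ and $\hat p=1$, where all the divergences may be infinite, it takes its limiting values $q_i^*=k$ and $q_i^*=1$, respectively. Thus $q_i^*$ is a function of $b$.

\begin{lemma}\label{L:nn}
{\rm(\textbf{Thresholds})} Suppose that $q_i^*=r$. If $r<k$, then $\hat p\geq t_r$. If $r>1$, then $\hat p\leq t_{r-1}$.
\end{lemma}
\begin{IEEEproof}
This is clear for $\hat p\in\{0,1\}$. Otherwise, (\ref{E:mvt}) and (\ref{E:KL}) give
\begin{equation}\label{E:diff}
D(a_{j-1}\|\hat p)-D(a_j\|\hat p)=\Delta\left(h'(t_j)-h'(\hat p)\right).
\end{equation}
Since $a_{r-1}$ is a minimizer, the left side is nonpositive for $j=r$ and nonnegative for $j=r-1$. Both claims follow because $h'$ is strictly increasing.
\end{IEEEproof}

\subsection{Recovery error bound}

An error therefore places a threshold between $p$ and $\hat p$. Moving the parameter from $p$ to that threshold makes the observed string more likely, by the following amount.

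\begin{lemma}\label{L:compare}
{\rm(\textbf{Boundary comparison})} Let $0<t<1$. Let $E\subseteq\{0,1\}^m$ be a set of strings, each satisfying $p\leq t\leq\hat p$ or $\hat p\leq t\leq p$. Then
\begin{equation}
\notag \PP_p(E)\leq\PP_t(E)\,e^{-2m(p-t)^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
It suffices to treat a single string $b$. Exchanging zeros and ones, and replacing $p,t$ by $1-p,1-t$, we may assume that $p\leq t\leq\hat p$. If $p=0$, then $\PP_p(b)=0$. Otherwise, differentiating the logarithm of (\ref{E:law}) in $z$ and using $z(1-z)\leq1/4$, we get
\begin{equation}\label{E:integral}
\log\frac{\PP_t(b)}{\PP_p(b)}=m\int_p^t\frac{\hat p-z}{z(1-z)}\,dz\geq4m\int_p^t(t-z)\,dz=2m(p-t)^2,
\end{equation}
as required.
\end{IEEEproof}

\begin{theorem}\label{T:main}
{\rm(\textbf{Quantized recovery bound})} Let $r\in\{1,\dots,k\}$ with $r\neq q_i$, and put
\begin{equation}\label{E:t}
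t=\begin{cases}t_r,&q_i>r,\\ t_{r-1},&q_i<r,\end{cases}
\qquad\qquad c=\PP_t(q_i^*=r)\leq1.
\end{equation}
Then, over the random choice of $\Phi$,
\begin{equation}\label{E:main}
\Pr(q_i^*=r)\leq c\,\exp\left(-2m\left(\frac1\pi\arccos(x_i)-t\right)^2\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $E=\{b:q_i^*=r\}$. By (\ref{E:cell}) and Lemma \ref{L:nn}, every string in $E$ satisfies $p\leq t_r\leq\hat p$ if $q_i>r$, and $\hat p\leq t_{r-1}\leq p$ if $q_i<r$. Apply Lemmas \ref{L:law} and \ref{L:compare}.
\end{IEEEproof}

The same comparison handles all the wrong intervals on one side together, so the number of measurements needs no union bound over $r$.

\begin{corollary}\label{C:amount}
{\rm(\textbf{Number of measurements})} Let $0<\eta<1$, and suppose that
\begin{equation}
\notag \delta_i=\min_{1\leq j\leq k-1}\left(\frac1\pi\arccos(x_i)-t_j\right)^2>0.
\end{equation}
If $m\geq\frac{1}{2\delta_i}\log\frac2\eta$, then $q_i^*=q_i$ with probability exceeding $1-\eta$. If every coordinate lies in $[x_{inf},x_{sup}]$ and has $\delta_i>0$, then all of them are recovered with probability exceeding $1-\eta$ once
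\begin{equation}
m\geq\frac{1}{2\min_i\delta_i}\log\frac{2n}{\eta}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The event $q_i^*<q_i$ forces $p\leq t_{q_i-1}\leq\hat p$, and the event $q_i^*>q_i$ forces $\hat p\leq t_{q_i}\leq p$. Each event omits a constant string, so its $\PP_t$-probability is less than $1$ for $0<t<1$. Applying Lemma \ref{L:compare} to each nonempty event gives $\Pr(q_i^*\neq q_i)<2e^{-2m\delta_i}$. A union bound over $i$ gives the second claim.
\end{IEEEproof}

\textbf{Remark:} For a fixed margin $\min_i\delta_i$, this is the rate $m=\mathcal O(\log n)$ of \cite{HCS}. The proof also yields a stronger exponent. If we use only $\hat p\geq t$ in (\ref{E:integral}), the lower bound becomes $m\int_p^t\frac{t-z}{z(1-z)}\,dz=mD(t\|p)$. Hence $\Pr(q_i^*=r)\leq c\,e^{-mD(t\|p)}$.

\section{Sharpness Study}

In our notation, Theorem 2 of \cite{HCS} asserts that
\begin{equation}\label{E:printed}
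\Pr(q_i^*=r)\leq\frac12\,e^{-2m(p-\tau)^2},\qquad
\tau=\begin{cases}t_{r+1},&q_i>r,\\ t_r,&q_i<r.\end{cases}
\end{equation}
It is written there as a conditional probability, but $x$ is fixed and only $\Phi$ is random. Proposition 1 of \cite{HCS}, with its index $\beta=r-1$, asserts the same inequality with $\tau$ equal to the $t$ of (\ref{E:t}). This section shows that both differences between (\ref{E:main}) and (\ref{E:printed}) are necessary.

\subsection{The optimal prefactor}

\begin{proposition}\label{P:opt}
{\rm(\textbf{Optimality})} Fix the quantizer, the output $r$, and one of the sides $q_i>r$ or $q_i<r$ that can occur. For every $m$, the number $c$ is the smallest prefactor for which (\ref{E:main}) holds for all $x_i$ on that side. Moreover, $c\to1/2$ as $m\to\infty$.
\end{proposition}
\begin{IEEEproof}
Let $p\to t$ from the chosen side. The polynomial $\PP_p(q_i^*=r)$ tends to $c$ and the exponential tends to $1$, so no smaller prefactor works.

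By Lemma \ref{L:nn}, $q_i^*=r$ when $t_r<\hat p<t_{r-1}$, and $q_i^*\neq r$ when $\hat p$ lies strictly on the other side of the endpoint $t$. Under $\PP_t$, each of these two events has probability tending to $1/2$ by the central limit theorem.
\end{IEEEproof}

\subsection{Counterexamples to the printed bound}

\textit{1) The factor $1/2$.} Take $k=3$ and the range $[-1,1]$. Then $(a_0,a_1,a_2)=(1,\frac12,0)$, and (\ref{E:mvt}) gives $t_1=\frac45$ and $t_2=\frac15$. Let $m=1$ and $x_i=-1/\sqrt2$, so that $p=\frac34$ and $q_i=2$. With probability $\frac34$ we have $\hat p=1$ and hence $q_i^*=1$. This contradicts (\ref{E:printed}) for any $\tau$.

In this example the correct index is never returned. So $\log\frac2\eta$ in Corollary \ref{C:amount} cannot be replaced by the $\log\frac1{2\eta}$ of \cite[Corollary~2]{HCS}, which would allow $m=1$ at $\eta=\frac12$.

\textit{2) The factor $1/2$ for every $m$.} Take $k=2$ and the range $[0,1]$, so that $t_1=\frac15$. The two optimal prefactors $\PP_{1/5}(q_i^*=1)$ and $\PP_{1/5}(q_i^*=2)$ sum to $1$ and are integer multiples of $5^{-m}$. Hence one of them exceeds $\frac12$.

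In fact, no constant below $1$ works for all quantizers. For the range $[-1,1]$ and $r=k$, we have $t=t_{k-1}<1/(k-1)$. Thus $c\geq\PP_t(\hat p=0)=(1-t)^m\to1$ as $k\to\infty$.

\textit{3) The index.} Use the quantizer of the first example, with $(q_i,r)=(2,1)$ or $(1,2)$. In both cases $t=\frac45$, whereas $\tau=\frac15$. Letting $p\to\frac45$ in (\ref{E:printed}) would give $c\leq\frac12e^{-18m/25}$, contrary to $c\to\frac12$. Both branches of (\ref{E:printed}) therefore fail for large $m$, and would fail with any constant in place of $\frac12$.

\subsection{Restoring the factor $1/2$}

The factor $1/2$ becomes valid if the margin is reduced by $1/m$. This can be deduced from the binomial inequalities in \cite{SZ}. It also follows from Lemma \ref{L:compare} and the fact that a binomial variable $N$ with integer mean $\mu$ satisfies $\Pr(N<\mu)\leq\frac12$ and $\Pr(N>\mu)\leq\frac12$ \cite{Median}.

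\begin{proposition}
{\rm(\textbf{Continuity correction})} In Theorem \ref{T:main}, if $|p-t|>1/m$, then
\begin{equation}
\Pr(q_i^*=r)\leq\frac12\exp\left(-2m\left(|p-t|-\frac1m\right)^2\right).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $u$ be the first multiple of $1/m$ strictly beyond $t$ in the direction of $p$. Then $u$ lies strictly between $t$ and $p$, and $|p-u|\geq|p-t|-1/m$. On $E=\{b:q_i^*=r\}$, the frequency $\hat p$ lies strictly on the side of $u$ opposite to $p$. Since $mu$ is an integer, $\PP_u(E)\leq\frac12$. Apply Lemma \ref{L:compare} with $u$ in place of $t$.
\end{IEEEproof}

\section{Conclusion}

The recovery bound of HCS rests on two facts: 1) a wrong output places a quantizer threshold between the true and the observed frequency, by (\ref{E:diff}); and 2) each such outcome is exponentially more likely at that threshold, by (\ref{E:integral}). Together they give the exponent intended in \cite{HCS}, with no additional hypothesis and with the optimal prefactor. The printed constant $1/2$ is the limit of this prefactor, but is not an upper bound for it.

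\end{document}
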